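# Large Deviations from Predictable Progress on High-Dimensional Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Döring showed that a fixed number of steps of a gradient span algorithm on a scaled isotropic Gaussian random function has a deterministic limit, in probability, as the dimension $N$ grows. We determine the exact exponential cost of every other outcome. For $C^1$ sample paths, continuous prefactors and an independent starting point that has fixed length or is scaled isotropic Gaussian, the values and gradient inner products satisfy a large deviation principle with an explicit rate function. Neither strict positive definiteness nor use of the latest gradient is required, and almost sure convergence follows. For stationary covariances that vanish at infinity and $x_0$-agnostic algorithms, we also describe restarts on a single realization. If the distances between $e^{aN}$ starting points diverge, the runs fill out exactly the set of outcomes of rate at most $a$.

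## 1 Introduction

Training a large model twice from different random initializations tends to give nearly the same cost curve. Benning and Döring (2026) call this *predictable progress* and prove it for isotropic Gaussian random functions (GRFs) $\mathbf f_N$ on $\mathbb R^N$. Let $I_n$ collect the values and gradient inner products seen by a gradient span algorithm up to step $n$. Their main theorem provides a deterministic $\mathscr I_n$ such that

$$\lim_{N\to\infty}\mathbb P(|I_n-\mathscr I_n|>\epsilon)=0\qquad\text{for all }\epsilon>0.$$

Besides smoothness and continuous prefactors, it assumes that the algorithm uses its latest gradient. Outside the stationary case it also assumes strict positive definiteness.

The practical lesson is that one run per hyperparameter setting is enough. But convergence in probability does not say how rare a lucky run is, what it looks like, or how many restarts would find one. We answer these questions for a fixed number of steps. Informally, with the precise assumptions given in Section 2:

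> **A run has outcome close to $y$ with probability about $e^{-NJ_n(y)}$, where $J_n$ is explicit and vanishes only at $\mathscr I_n$. On one realization of a stationary GRF with decaying covariance, $e^{aN}$ widely separated restarts find exactly the outcomes with $J_n(y)\le a$.**

The first statement needs neither of the two non-degeneracy assumptions above. It yields almost sure convergence, which Benning and Döring propose as future work. The second does not follow from the first by independence: all restarts see the same function, and their distances may diverge arbitrarily slowly.

**Related work.** Predictability on random quadratics is studied by Paquette et al. (2020), and state evolution on spin glasses by El Alaoui et al. (2021). Reeves (2025) and Celentano et al. (2025) give finite-sample error bounds for first order methods driven by a Gaussian matrix. These results describe typical runs and do not identify the cost of atypical ones. Chouza et al. (2018) compute the law of the value after one gradient step on a GRF.

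Large deviation principles for Langevin dynamics with Gaussian pair interactions go back to Ben Arous and Guionnet (1995) and Ben Arous et al. (2001). Louis-Sarrola et al. (2026) study rare paths on quadratic landscapes by optimal control. Our dynamics has no thermal noise, and the kernel is a general isotropic one.

Several of our tools are borrowed. Iterated Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011), and coordinates adapted to the gradient span are taken from Benning and Döring. The resulting independent Gaussian and $\chi$ variables resemble those of tridiagonal matrix models (Dumitriu and Edelman, 2002), whose large deviations are used by Gamboa et al. (2016). Replacing random coefficients by their limits is common in state evolution proofs; we do so along an arbitrary, possibly degenerate, target. Upgrading a weak second moment bound by concentration is an idea of Frieze (1990). We implement it with the reverse hypercontractivity of Borell (1982).

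**Organisation of the article.** Section 2 gives the setting and the results, and Section 3 discusses the rate function. Sections 4 and 5 prove the two theorems. Appendix A contains the facts on Gaussian conditioning.

## 2 Setting and main results

We call $Df(x)=(f(x),\nabla f(x))$ the *jet* of $f$ at $x$. The number of steps $n$ is fixed throughout.

### 2.1 The optimization algorithms

**Definition 1 (Gradient span algorithm; Benning and Döring, 2026).** Given $f$ and $x_0$, the algorithm $\mathfrak G$ visits

$$x_k=h_k^{(x)}x_0+\sum_{j<k}h^{(g)}_{k,j}\nabla f(x_j),\qquad k\ge1. \tag{1}$$

The prefactors $h_k=h_k(I_{k-1})$ are Borel functions. The *information* $I_k$ consists of $f(x_0),\dots,f(x_k)$ and the Gram matrix of $x_0,\nabla f(x_0),\dots,\nabla f(x_k)$. The algorithm is *$x_0$-agnostic* if $h_k^{(x)}=1$ and the prefactors ignore all inner products involving $x_0$.

Thus $I_k$ lies in the closed set $\mathbb I_k=\mathbb R^{k+1}\times\mathrm{PSD}_{k+2}$, and $I_{-1}=\|x_0\|^2$. For $y\in\mathbb I_n$, we write $y|_k\in\mathbb I_k$ for its part up to step $k$.

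### 2.2 The random functions

**Assumption 2.** For every $N$, $\mathbf f_N$ is a GRF on $\mathbb R^N$ with $C^1$ sample paths, mean $m$ and covariance $Q/N$, where

$$m(x)=\mu\big(\tfrac{\|x\|^2}2\big),\qquad Q(x,x')=\kappa\big(\tfrac{\|x\|^2}2,\tfrac{\|x'\|^2}2,\langle x,x'\rangle\big),$$

and $\mu,\kappa$ do not depend on $N$.

The *stationary* case is that of constant $m$ and $Q(x,x')=C(\|x-x'\|^2/2)$.

Let $Z$ denote a centered $C^1$ GRF with covariance $Q$, in whichever dimension is needed. Almost sure convergence of jointly Gaussian variables implies $L^2$ convergence. Hence $m$ is $C^1$, and $DZ$ is Gaussian and $L^2$-continuous. Define the *transverse kernel*

$$K(x,x')=\operatorname{Cov}(\partial_wZ(x),\partial_wZ(x')),\qquad \|w\|=1,\quad w\perp x,x',$$

adding a dimension if necessary. It depends only on the Gram matrix of $x,x'$. For smooth $\kappa$, it is the derivative of $\kappa$ in its third argument.

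A sequence $\zeta_N$ satisfies the *large deviation principle* (LDP) with *good rate* $J\ge0$ if the sets $\{J\le a\}$ are compact and

$$\liminf_N\tfrac1N\log\mathbb P(\zeta_N\in O)\ge-\inf_OJ,\qquad \limsup_N\tfrac1N\log\mathbb P(\zeta_N\in A)\le-\inf_AJ$$

for all open $O$ and closed $A$.

**Assumption 3.** The starting point $X_0$ is independent of $\mathbf f_N$, and $\|X_0\|^2$ satisfies the LDP with a good rate $J_{-1}$ that has exactly one zero.

This holds if $\|X_0\|=\lambda$ is fixed, with $J_{-1}=\infty$ away from $\lambda^2$. It also holds for $X_0\sim\mathcal N(0,\frac{s^2}N\mathrm{Id})$.

### 2.3 The rate function

For a positive semidefinite $\Sigma$ with pseudoinverse $\Sigma^+$, put $\mathcal E_\Sigma(b)=\langle b,\Sigma^+b\rangle$ if $b$ is in the range of $\Sigma$. Otherwise put $\mathcal E_\Sigma(b)=\infty$.

**Definition 4.** Let $y\in\mathbb I_n$ have values $\varphi_0,\dots,\varphi_n$. Choose $x_0,g_0,\dots,g_n\in\mathbb R^{n+2}$ with the Gram matrix given by $y$. Define $x_1,\dots,x_n$ by (1), using the gradients $g_j$ and prefactors $h_k(y|_{k-1})$. Set

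$$V_k=\operatorname{span}\{x_0,g_0,\dots,g_{k-1}\},\qquad r_k=\operatorname{dist}(g_k,V_k),$$

$$\sigma_k^2=\min\Big\{\sum_{i,j\le k}a_ia_jK(x_i,x_j):a\in\mathbb R^{k+1},\ a_k=1\Big\}.$$

Let $E_n(y)=\mathcal E_\Sigma(b)$, where $\Sigma$ is the covariance of $(DZ(x_k))_{k\le n}$ and $b=((\varphi_k,g_k)-Dm(x_k))_{k\le n}$. With $-\log0=\infty$, define

$$J_n(y)=J_{-1}(\|x_0\|^2)+\frac12E_n(y)-\sum_{k\le n:\ \sigma_k>0}\Big(\frac12+\log\frac{r_k}{\sigma_k}\Big). \tag{2}$$

By isotropy, the choice of vectors does not matter. Lemma 9 shows that $J_n\ge0$ and that $J_n$ has exactly one zero, which we call $\mathscr I_n$.

We call $\mathfrak G$ *admissible* if, for every $k$, the function $h_{k+1}$ is continuous at each point where $J_k<\infty$. Continuous prefactors are always admissible. Division by $\|g_k\|$ is also harmless where $\sigma_k>0$, because $g_k=0$ then has infinite rate.

### 2.4 Main results: the cost of atypical progress

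We begin with a consequence for the stationary case. There, the run of an $x_0$-agnostic algorithm from $z$ is a translate of its run from $0$ on $\mathbf f_N(z+\cdot)$. Let $I_n^z$ be the information of the latter run. Its law does not depend on $z$. In this setting, $J_n$ always denotes the rate for $X_0=0$.

**Corollary 5 (Best of many restarts).** Let $\mathbf f_N$ satisfy Assumption 2 and be stationary with $C(r)\to0$ as $r\to\infty$. Let $\mathfrak G$ be $x_0$-agnostic with continuous prefactors. Start $M_N$ runs from iid $\mathcal N(0,\frac{s_N^2}N\mathrm{Id})$ points independent of $\mathbf f_N$, where $s_N\to\infty$ and $\frac1N\log M_N\to a\in[0,\infty)$. Then their $n$-th iterates satisfy

$$\min_{i\le M_N}\mathbf f_N(X_n^{(i)})\xrightarrow{p}\min\{\varphi_n(y):J_n(y)\le a\}.$$

The main theorem does not need stationarity.

**Theorem 6 (Large deviations).** Under Assumptions 2 and 3, let $I_n$ be the information of $\mathfrak G$ run on $\mathbf f_N$ from $X_0$.

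1. If $\mathfrak G$ is admissible, then $I_n$ satisfies the LDP on $\mathbb I_n$ with good rate $J_n$.
2. If $h_{k+1}$ is merely continuous at $\mathscr I_k$ for $0\le k<n$, then for every $\epsilon>0$ there is $c>0$ such that $\mathbb P(|I_n-\mathscr I_n|\ge\epsilon)\le e^{-cN}$ for all large $N$.

By Borel–Cantelli, part 2 gives $I_n\to\mathscr I_n$ almost surely, however the dimensions are coupled. By a union bound, $e^{o(N)}$ runs started from copies of $X_0$ are simultaneously close to $\mathscr I_n$ with probability tending to one. The next theorem treats exponentially many runs.

**Theorem 7 (Restarts on one realization).** Let $\mathbf f_N$ satisfy Assumption 2 and be stationary with $C(r)\to0$ as $r\to\infty$. Let $\mathfrak G$ be $x_0$-agnostic and admissible. For each $N$, let $z_1,\dots,z_{M_N}\in\mathbb R^N$ be deterministic, with

$$\tfrac1N\log M_N\to a\in[0,\infty),\qquad \min_{i\ne j}\|z_i-z_j\|\to\infty .$$

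1. The set $\{I_n^{z_i}:i\le M_N\}$ converges to $\{J_n\le a\}$ in Hausdorff distance, in probability.
2. If $A$ is closed and $b<\inf_AJ_n$, then $\#\{i:I_n^{z_i}\in A\}\le e^{N(a-b)}$ with probability tending to one.
3. If $O$ is open and $\inf_OJ_n<b<a$, then $\#\{i:I_n^{z_i}\in O\}\ge e^{N(a-b)}$ with probability tending to one.

## 3 Discussion of the rate function

The term $E_n(y)$ is the Gaussian cost of the prescribed values and gradients. The logarithms account for the many directions available to each new gradient. If all $\sigma_k>0$, then (2) reads

$$J_n=J_{-1}+\frac12\Big[E_n-(n+1)+\log\frac{\det(K(x_i,x_j))_{i,j\le n}}{\det G}\Big],$$

where $G$ is the Gram matrix of $g_0,\dots,g_n$ after projecting out $x_0$. The algorithm enters only through the positions $x_k$.

We now split the rate into costs per step. Write $P_V$ for orthogonal projection onto $V$.

**Lemma 8.** Let $x_0,\dots,x_k$ lie in a subspace $V$. Then $\nabla m(x_j)\in V$. The family $(Z(x_j),P_V\nabla Z(x_j))_j$ and the families $(\partial_wZ(x_j))_j$, for $w$ in an orthonormal basis of $V^\perp$, are mutually independent. Each of the latter has covariance $(K(x_i,x_j))_{i,j}$.

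*Proof.* The reflection along $w$ preserves $m$ and the law of $Z$. It changes the sign of the derivatives in direction $w$ at the $x_j$ and fixes all other listed variables. So $\partial_wm(x_j)$ and the cross covariances vanish. ∎

Put $\beta_k=(\varphi_k,P_{V_k}g_k)\in\mathbb R\times V_k$. Regress $(Z(x_k),P_{V_k}\nabla Z(x_k))$ on $(Z(x_j),P_{V_k}\nabla Z(x_j))_{j<k}$. Let $A_k$ be the regression matrix and $S_k$ the residual covariance (Appendix A), and set

$$\alpha_k=Dm(x_k)+A_k\big((\varphi_j,g_j)-Dm(x_j)\big)_{j<k}. \tag{3}$$

For $\sigma>0$, let $\ell_\sigma(r)=\frac12(r^2/\sigma^2-1)-\log(r/\sigma)$. Let $\ell_0(0)=0$, and let $\ell_0(r)=\infty$ for $r>0$.

**Lemma 9 (Cost per step).** For $0\le k\le n$,

$$J_k(y|_k)=J_{k-1}(y|_{k-1})+c_k,\qquad c_k=\tfrac12\mathcal E_{S_k}(\beta_k-\alpha_k)+\ell_{\sigma_k}(r_k). \tag{4}$$

Every point of $\mathbb I_{k-1}$ has exactly one extension to $\mathbb I_k$ with $c_k=0$. In particular, $J_n\ge0$ has exactly one zero $\mathscr I_n$, and $\mathscr I_n|_k=\mathscr I_k$.

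*Proof.* By Lemma 8, extra ambient dimensions add independent coordinates with zero data, so they do not change $E_k$. Split the jets at $x_0,\dots,x_k$ as in that lemma, with $V=V_k$. The data in $V_k^\perp$ vanish for $j<k$ and have length $r_k$ for $j=k$. Applying the chain rule (10) to each independent block gives

$$E_k=E_{k-1}+\mathcal E_{S_k}(\beta_k-\alpha_k)+\mathcal E_{\sigma_k^2}(r_k),\qquad E_{-1}=0.$$

This proves (4).

Now fix vectors realizing $y|_{k-1}$. They determine $V_k,x_k,\alpha_k,S_k,\sigma_k$. The extensions to $\mathbb I_k$ are parametrized, bijectively and continuously, by $(\beta_k,r_k)\in(\mathbb R\times V_k)\times[0,\infty)$. In these parameters, $c_k$ is convex and nonnegative, and it vanishes only at $(\alpha_k,\sigma_k)$. ∎

**Example 10.** Take $m=0$, $C(r)=e^{-r}$ and one gradient step with learning rate $\eta$. Write $g=\|g_0\|$. Regressing $Z(x_1)$ on $\nabla Z(0)=g_0$ at $x_1=-\eta g_0$ gives mean $-p(g)$ and variance $v(g)$, where

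$$p(g)=\eta g^2e^{-\eta^2g^2/2},\qquad v(g)=1-\eta^2g^2e^{-\eta^2g^2}.$$

Minimizing $J_1$ over everything except $g$ and $\varphi_1$ leaves $\ell_1(g)+(\varphi_1+p(g))^2/(2v(g))$. The limit in Corollary 5 is therefore

$$-\max_{g:\ \ell_1(g)\le a}\Big\{p(g)+\sqrt{2v(g)\,(a-\ell_1(g))}\Big\}.$$

At $a=0$ this is the predictable value $-\eta e^{-\eta^2/2}$.

## 4 Proof of the large deviation principle

### 4.1 Sketch

Regression coefficients are discontinuous where a covariance matrix loses rank, and an LDP cannot discard such configurations. We therefore fix a target $y$ and introduce a *scripted run*, whose points always have exactly the geometry prescribed by $y$. Its regression coefficients are constants, so its law is explicit at every rank. We then show that the true run is close to $y$ precisely when the scripted run observes data close to $y$, up to an event of negligible probability.

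### 4.2 A class of regular functions

Let $H(Q)$ be the reproducing kernel Hilbert space of $Q$ on $\mathbb R^N$. Its elements are the functions $\psi(x)=\mathbb E[\zeta Z(x)]$, where $\zeta$ lies in the closed linear span of $Z$, and $\|\psi\|_{H(Q)}=\|\zeta\|_{L^2}$. For any finite linear combination $\Lambda$ of values and directional derivatives, Cauchy–Schwarz gives

$$|\Lambda\psi|\le\|\psi\|_{H(Q)}\sqrt{\operatorname{Var}(\Lambda Z)}. \tag{5}$$

The same holds for the kernel of any other centered $C^1$ GRF. Let $\mathcal C_L^N=\{m+\psi:\|\psi\|_{H(Q)}\le L\}$.

**Lemma 11.** For fixed $L$ and $R$, the jets of functions in $\mathcal C_L^N$ are bounded and uniformly equicontinuous on $\{\|x\|\le R\}$, uniformly in $N$.

*Proof.* Let $e=(e_0,v)\in\mathbb R\times\mathbb R^N$ be a unit vector. Consider $\Lambda f=\langle e,Df(x)\rangle$ and $\Lambda f=\langle e,Df(x)-Df(x')\rangle$. In both cases, $\Lambda m$ and $\operatorname{Var}(\Lambda Z)$ depend only on $e_0$ and the Gram matrix of $x,x',v$. They can thus be computed in $\mathbb R^3$, where $Dm$ and the $L^2$-valued map $DZ$ are bounded and uniformly continuous on balls. Now use (5). ∎

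### 4.3 The scripted run

Fix $y\in\mathbb I_n$ and vectors as in Definition 4. Put $u_k=(g_k-P_{V_k}g_k)/r_k$ if $r_k>0$, and $u_k=0$ otherwise.

**Definition 12.** Let $N\ge n+2$, $F\in C^1(\mathbb R^N)$ and $X_0\in\mathbb R^N$. We construct linear isometries $U_k:V_k\to\mathbb R^N$, each extending the previous one. If $x_0\neq0$, let $U_0$ map $x_0/\|x_0\|$ to $X_0/\|X_0\|$. Otherwise $V_0=\{0\}$. For $k=0,\dots,n$:

- Evaluate $F$ at $\hat X_k=U_kx_k$, and record $\hat\beta_k=(F(\hat X_k),U_k^*\nabla F(\hat X_k))$.
- Let $W_k$ be the component of $\nabla F(\hat X_k)$ orthogonal to $U_kV_k$, and record $\hat r_k=\|W_k\|$.
- If $r_k>0$, extend $U_k$ by $U_{k+1}u_k=W_k/\hat r_k$. If $r_k=0$, put $U_{k+1}=U_k$.

Whenever a zero vector would be normalized, use instead a measurably chosen unit vector orthogonal to the range constructed so far. The *discrepancy* $\Delta$ is the maximum of $|\|X_0\|^2-\|x_0\|^2|$ and all $\|\hat\beta_k-\beta_k\|$ and $|\hat r_k-r_k|$.

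With $U=U_{n+1}$, the construction gives $\|X_0-Ux_0\|=|\|X_0\|-\|x_0\||$ and

$$\|DF(\hat X_k)-(\varphi_k,Ug_k)\|^2=\|\hat\beta_k-\beta_k\|^2+(\hat r_k-r_k)^2. \tag{6}$$

Let $X_k$ and $I_k$ be the iterates and information of the true run on $F$ from $X_0$.

**Lemma 13 (Comparison).** Suppose $h_{k+1}$ is continuous at $y|_k$ for $0\le k<n$. For all $L,\epsilon>0$ there is $\delta>0$ such that, for all $N\ge n+2$, $F\in\mathcal C_L^N$ and $X_0$,

$$\Delta<\delta\ \Rightarrow\ |I_n-y|<\epsilon,\qquad\quad |I_n-y|<\delta\ \Rightarrow\ \Delta<\epsilon .$$

*Proof.* Take any sequence of triples $(N,F,X_0)$ along which $\Delta\to0$, or along which $I_n\to y$. It suffices to show that both limits hold. In either case $\|X_0-Ux_0\|\to0$. We prove by induction on $k$ that, in norm,

$$DF(X_k)-(\varphi_k,Ug_k)\to0,\qquad DF(\hat X_k)-(\varphi_k,Ug_k)\to0. \tag{7}$$

Suppose (7) holds for all indices below $k$. Then $I_{k-1}\to y|_{k-1}$. For $k\geq1$ the prefactors therefore converge, and (1) gives $\|X_k-\hat X_k\|\to0$. For $k=0$ we already know this. Since $\|\hat X_k\|=\|x_k\|$, Lemma 11 yields $\|DF(X_k)-DF(\hat X_k)\|\to0$.

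If $\Delta\to0$, then (7) follows from (6). If $I_n\to y$, we obtain

$$F(\hat X_k)\to\varphi_k,\qquad\|\nabla F(\hat X_k)\|\to\|g_k\|,\qquad\langle\nabla F(\hat X_k),Uv\rangle\to\langle g_k,v\rangle$$

for $v\in\{x_0,g_0,\dots,g_{k-1}\}$. These vectors span the fixed space $V_k$, so $\hat\beta_k\to\beta_k$. By Pythagoras, $\hat r_k\to r_k$. Again (7) follows from (6).

Finally, (7) for all $k\le n$ implies both $I_n\to y$ and $\Delta\to0$. ∎

Say that a sequence of random variables $\Delta\ge0$ has *exponent* $c\in[0,\infty]$ if

$$\lim_{\delta\downarrow0}\liminf_N\tfrac1N\log\mathbb P(\Delta<\delta)=\lim_{\delta\downarrow0}\limsup_N\tfrac1N\log\mathbb P(\Delta<\delta)=-c.$$

If $\zeta_N$ satisfies the LDP with good rate $J$, then $|\zeta_N-\zeta|$ has exponent $J(\zeta)$. The exponent of a maximum of finitely many independent variables is the sum of their exponents.

**Lemma 14 (Law of the scripted run).** Let $F=\mathbf f_N$ and $J_{n-1}(y|_{n-1})<\infty$. Then $\Delta$ has exponent $J_n(y)$. If $y=\mathscr I_n$, then $\mathbb P(\Delta\ge\delta)$ decays exponentially in $N$ for each $\delta>0$.

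*Proof.* Let $\mathcal G_k$ be generated by $X_0$ and the jets at $\hat X_j$, $j<k$. Then $U_k$ is $\mathcal G_k$-measurable. We claim that, for $k\le n$, all gradients at $\hat X_j$ with $j<k$ lie in $U_kV_k$ almost surely. For $k=0$ there is nothing to prove.

Assume the claim for $k$. By Lemma 19, we may condition on $\mathcal G_k$ as if the points and $U_k$ were deterministic. Apply Lemma 8 with $V=U_kV_k$. All earlier transverse derivatives are zero. Hence, given $\mathcal G_k$, the variables $W_k$ and $\hat\beta_k$ are independent, with

$$W_k\sim\mathcal N\big(0,\tfrac{\sigma_k^2}NP_{(U_kV_k)^\perp}\big),\qquad\hat\beta_k\sim\mathcal N\big(\hat\alpha_k,\tfrac1NS_k\big).$$

Here $\hat\alpha_k$ is given by (3), with each $(\varphi_j,g_j)=\beta_j+(0,r_ju_j)$ replaced by $\hat\beta_j+(0,\hat r_ju_j)$. The quantities $A_k,S_k,\sigma_k$ are those of the target, because $U_k$ is an isometry.

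Let $k<n$. If $r_k>0$, the new gradient lies in $U_{k+1}V_{k+1}$ by construction. If $r_k=0$, then $c_k<\infty$ forces $\sigma_k=0$, so $W_k=0$ almost surely. This proves the claim.

Put $\xi_k=\hat\beta_k-\hat\alpha_k$. The conditional law of $(\xi_k,\hat r_k)$ given $\mathcal G_k$ is a deterministic product law. Thus $\|X_0\|^2,\xi_0,\hat r_0,\dots,\xi_n,\hat r_n$ are independent, and

$$\xi_k\sim\mathcal N(0,S_k/N),\qquad\hat r_k\sim\sigma_k\,\chi_{N-\dim V_k}/\sqrt N .$$

By Assumption 3 and Cramér's theorem, these variables satisfy LDPs with good rates $J_{-1}$, $\frac12\mathcal E_{S_k}$ and $\ell_{\sigma_k}$.

The map $(\xi_k,\hat r_k)_k\mapsto(\hat\beta_k,\hat r_k)_k$ is a triangular affine bijection that does not depend on $N$. It sends $(\beta_k-\alpha_k,r_k)_k$ to $(\beta_k,r_k)_k$. So $\Delta$ is bounded above and below by constant multiples of the maximum of

$$|\|X_0\|^2-\|x_0\|^2|,\qquad\|\xi_k-(\beta_k-\alpha_k)\|,\qquad|\hat r_k-r_k|\qquad(k\le n).$$

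By (4), their exponents sum to $J_n(y)$. If $y=\mathscr I_n$, each variable is compared with the unique zero of its good rate, which gives exponential decay. ∎

### 4.4 Proof of Theorem 6

Apply Lemma 19 to $\mathbf f_N-m$ and the $p=2(n+1)$ points of the true and scripted runs. Put $b_L=L^2/4-p\log2$. Outside an event of probability at most $e^{-b_LN}$, some $F\in\mathcal C_L^N$ has the same jets as $\mathbf f_N$ at all these points. Both runs on $\mathbf f_N$ then coincide with the corresponding runs on $F$. Whenever Lemma 13 applies, it gives

$$\begin{aligned}\mathbb P(\Delta<\delta,\ |I_n-y|\ge\epsilon)&\le e^{-b_LN},\\ \mathbb P(|I_n-y|<\delta,\ \Delta\ge\epsilon)&\le e^{-b_LN}.\end{aligned} \tag{8}$$

Part 2 follows from the first bound and Lemma 14, with $y=\mathscr I_n$ and $L$ so large that $b_L>0$.

We prove part 1 by induction on $n$. The case $n=-1$ is Assumption 3. Suppose the LDP holds for $n-1$.

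*Local exponents.* We show that $|I_n-y|$ has exponent $J_n(y)$ for every $y$. If $J_{n-1}(y|_{n-1})=\infty$, this follows from the induction hypothesis and (4).

Otherwise $J_k(y|_k)<\infty$ for all $k<n$, so Lemmas 13 and 14 apply. The second bound in (8), with $\epsilon\downarrow0$, gives

$$\lim_{\delta\downarrow0}\limsup_N\tfrac1N\log\mathbb P(|I_n-y|<\delta)\le-\min\{J_n(y),b_L\}.$$

Let $L\to\infty$. For the lower bound we may assume $J_n(y)<\infty$ and choose $b_L>J_n(y)$. The first bound in (8) then gives, for every $\epsilon>0$,

$$\mathbb P(|I_n-y|<\epsilon)\ge\mathbb P(\Delta<\delta)-e^{-b_LN}\ge e^{-NJ_n(y)-o(N)}.$$

*Exponential tightness.* Fix $b>0$. The set $\{J_{n-1}\le b\}$ is compact. By admissibility, it has a bounded open neighbourhood $O$ on which $h_n$ is bounded; for $n=0$ no prefactor is involved. We have $\mathbb P(I_{n-1}\notin O)\le e^{-bN+o(N)}$.

On $\{I_{n-1}\in O\}$, the norm $\|X_n\|$ is bounded by a constant. By Lemma 11, so is $\|D\mathbf f_N(X_n)\|$, outside the event of probability $e^{-b_LN}$ above. Then $I_n$ lies in a fixed compact set. As $b$ and $L$ are arbitrary, $I_n$ is exponentially tight.

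Local exponents at every point and exponential tightness together imply the LDP with good rate $J_n$ (Dembo and Zeitouni, 1998, Theorem 4.1.11 and Lemma 1.2.18). ∎

## 5 Proof of the restart theorem

We work under the assumptions of Theorem 7. A second moment bound will show that a target of rate below $a$ is found with probability $e^{-o(N)}$. Reverse hypercontractivity then raises this probability to $1-o(1)$. Both steps use stability under resampling a small part of the function. Write $I_n(f)$ for the information of the run on $f$ from $0$.

### 5.1 Resampling and distant runs

**Lemma 15.** Let $J_n(y)<\infty$ and $R=1+\max_k\|x_k\|$. For all $\epsilon,b>0$, the following holds for every sufficiently small $\delta>0$ and all $N$.

Let $Y,Y',Y''$ be independent centered $C^1$ GRFs. Suppose that $Y''$ has the law of $Y'$, that $Y+Y'$ has covariance $Q/N$, and that

$$N\operatorname{Var}\langle e,DY'(x)\rangle\le\delta^2\qquad\text{for }\|x\|\le R,\ \|e\|=1.$$

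Then

$$\mathbb P\big(|I_n(m+Y+Y')-y|<\delta,\ |I_n(m+Y+Y'')-y|\ge\epsilon\big)\le e^{-bN}.$$

*Proof.* Apply Lemma 19 to each of the three functions, with the other two generating $\mathcal F_0$, at the $2(n+1)$ points of both runs. For $L$ large, outside an event of probability $e^{-bN}$, the interpolants $\psi,\psi',\psi''$ have norm at most $L$ in their own reproducing kernel spaces.

Their kernels are dominated by $Q$, so these spaces embed contractively in $H(Q)$. The two runs are therefore runs on

$$F=m+\psi+\psi',\qquad F'=m+\psi+\psi'',$$

both in $\mathcal C_{2L}^N$. By (5) for the kernel of $\sqrt N\,Y'$, we have $\|DF-DF'\|\le2L\delta$ on the ball of radius $R$.

It remains to show that $I_n(F')\to y$ along any sequence of such pairs with $\delta\to0$ and $I_n(F)\to y$. Suppose the jets observed by the two runs before step $k$ differ by $o(1)$. Then both informations at step $k-1$ tend to $y|_{k-1}$. By admissibility, the iterates satisfy $\|X_k-X_k'\|\to0$ and $\|X_k\|\to\|x_k\|<R$. Lemma 11 now gives $\|DF(X_k)-DF'(X'_k)\|\to0$. Induction on $k$ completes the proof. ∎

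**Lemma 16.** Let $J_n(y)<\infty$ and $\epsilon,b>0$. For every sufficiently small $\delta>0$ there is $d_0$ such that, for all $N$ and $\|z-z'\|\ge d_0$,

$$\mathbb P\big(|I_n^z-y|<\delta,\ |I_n^{z'}-y|<\delta\big)\le\mathbb P(|I_n^0-y|<\epsilon)^2+2e^{-bN}.$$

*Proof.* Since $C$ is a covariance in every dimension, $C(r)=\int e^{-t^2r}\nu(dt)$ for a finite measure $\nu$ on $[0,\infty)$ (Schoenberg, 1938). Decay of $C$ gives $\nu(\{0\})=0$. Fatou's lemma, applied to the variances of difference quotients of $Z$, gives $\int t^2d\nu<\infty$.

After a rigid motion, $z=-\frac d2e_1$ and $z'=\frac d2e_1$. Let $\Phi$ be the standard normal distribution function, and let $x^1$ denote the first coordinate of $x$. Split $Q=Q^++Q^-$, where

$$Q^\pm(x,\tilde x)=\int e^{-t^2\|x-\tilde x\|^2/2}\,\Phi\big(\pm t(x^1+\tilde x^1)\big)\,\nu(dt).$$

Both kernels are positive semidefinite. Indeed, the Gaussian kernel factorizes over coordinates, and

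$$e^{-t^2(p-q)^2/2}\,\Phi(\pm t(p+q))=t\sqrt{2/\pi}\int_{\pm s>0}e^{-t^2(s-p)^2}e^{-t^2(s-q)^2}ds .$$

A covariance dominated by that of a Radon Gaussian measure is again the covariance of such a measure (Bogachev, 1998, Section 3.3). Applied on $C^1(\mathbb R^N)$, this provides four independent centered $C^1$ GRFs $Y^\pm,\tilde Y^\pm$ with covariances $Q^\pm/N$.

For a unit vector $v$, differentiation under the integral gives

$$N\operatorname{Var}Y^+(x)=\int\Phi(2tx^1)\,d\nu,$$

$$N\operatorname{Var}\partial_vY^+(x)=\int t^2\big[\Phi(2tx^1)+(v^1)^2\,\Phi''(2tx^1)\big]d\nu .$$

On $\{\|x-z\|\le R\}$, their sum is at most

$$\int(1+t^2)\sup_{u\le t(2R-d)}\big(\Phi(u)+|\Phi''(u)|\big)\,\nu(dt).$$

This bound does not depend on $N$, and it tends to zero as $d\to\infty$ by dominated convergence. The same bound holds for $Y^-$ near $z'$.

Realize $\mathbf f_N=m+Y^-+Y^+$. For large $d$, Lemma 15 applied after translation compares the run from $z$ with the run from $z$ on $m+Y^-+\tilde Y^+$. It likewise compares the run from $z'$ with the run from $z'$ on $m+\tilde Y^-+Y^+$. These last two functions are independent copies of $\mathbf f_N$, which proves the claim. ∎

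### 5.2 Every target of rate below $a$ is found

We use reverse hypercontractivity (Borell, 1982; see Mossel et al., 2006, for the two-set form). If $G,G'$ are jointly Gaussian standard vectors with cross covariance $\rho\,\mathrm{Id}$, where $0\le\rho<1$, then all Borel sets $A,B$ satisfy

$$\mathbb P(G\in A)\,\mathbb P(G'\in B)\le\mathbb P(G\in A,\ G'\in B)^{1-\rho}. \tag{9}$$

The inequality extends to $\rho$-correlated copies of $\mathbf f_N$. It holds for sets determined by finitely many function values, and these approximate every Borel subset of $C^1(\mathbb R^N)$ in measure.

**Proposition 17.** If $J_n(y)<a$ and $\epsilon>0$, then with probability tending to one some $i$ satisfies $|I_n^{z_i}-y|<\epsilon$. The bound depends on the starting points only through their number and a lower bound on their separation.

*Proof.* Write $J=J_n(y)$ and $M=M_N$, and put

$$p_\delta=\mathbb P(|I_n^0-y|<\delta),\qquad T_\delta=\#\{i:|I_n^{z_i}-y|<\delta\}.$$

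*Step 1: for every $\delta>0$, $\mathbb P(T_\delta>0)\ge e^{-o(N)}$.* Fix $\theta>0$. By Theorem 6, $p_\delta\ge e^{-NJ-o(N)}$ for every $\delta>0$, and $p_{\epsilon'}\le e^{-N(J-\theta)+o(N)}$ for some $\epsilon'>0$. Apply Lemma 16 with $\epsilon'$ and $b=2J+1$. For small $\delta$ and large $N$,

$$\frac1{\mathbb P(T_\delta>0)}\le\frac{\mathbb ET_\delta^2}{(\mathbb ET_\delta)^2}\le\frac1{Mp_\delta}+\frac{p_{\epsilon'}^2+2e^{-bN}}{p_\delta^2}\le e^{2\theta N+o(N)}.$$

Here $J<a$ ensures that $Mp_\delta\to\infty$. Since $T_\delta$ increases with $\delta$, the resulting lower bound on $\mathbb P(T_\delta>0)$ holds for all $\delta>0$. Let $\theta\downarrow0$.

*Step 2: amplification.* Take $\delta$ from Lemma 15 for the given $\epsilon$ and $b=a+1$. Choose $\rho\in(0,1)$ with $(1-\rho)\int(1+t^2)d\nu\le\delta^2$. Let $Y,Y',Y''$ be independent centered GRFs with covariances $\rho Q/N$, $(1-\rho)Q/N$ and $(1-\rho)Q/N$.

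Then $f=m+Y+Y'$ and $f'=m+Y+Y''$ are $\rho$-correlated copies of $\mathbf f_N$, and Lemma 15 applies around every $z_i$. Let $A$ be the set of functions with $T_\delta>0$, and $B$ the set with $T_\epsilon=0$. A union bound gives

$$\mathbb P(f\in A,\ f'\in B)\le Me^{-(a+1)N}=e^{-N+o(N)}.$$

By (9) and Step 1, $\mathbb P(T_\epsilon=0)\le e^{-(1-\rho)N+o(N)}$. ∎

To reach targets of rate exactly $a$, we rule out positive local minima of the rate.

**Lemma 18.** If $0<J_n(y)<\infty$, then $y$ is a limit of points of strictly smaller rate.

*Proof.* Since $X_0=0$, we have $J_n(y)=\sum_kc_k$. Let $k$ be the last index with $c_k>0$. Keep $y|_{k-1}$, replace $(\beta_k,r_k)$ by $(1-t)(\beta_k,r_k)+t(\alpha_k,\sigma_k)$, and continue with extensions of zero cost. Call the result $y^t$. By convexity, $J_n(y^t)\le J_n(y)-tc_k$ for $t\in(0,1)$.

Sublevel sets of $J_n$ are compact. So along some sequence $t\downarrow0$, we have $y^t\to y'$ with

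$$y'|_k=y|_k,\qquad J_n(y')\le J_n(y)=J_k(y|_k).$$

All steps of $y'$ after $k$ therefore have zero cost, as do those of $y$. The uniqueness in Lemma 9 gives $y'=y$. ∎

### 5.3 Proofs of Theorem 7 and Corollary 5

*Proof of Theorem 7.* Part 2 follows from the LDP upper bound and Markov's inequality.

For part 3, choose $y\in O$ and $b'$ with $J_n(y)<b'<b$. Form $e^{N(a-b')+o(N)}$ disjoint groups of $\lceil e^{b'N}\rceil$ starting points. By Proposition 17 with $b'$ in place of $a$, each group misses $O$ with probability $o(1)$, uniformly over the groups. By Markov's inequality, at least half of the groups hit $O$ with probability tending to one. For large $N$, this gives more than $e^{N(a-b)}$ runs.

For part 1, let $A$ be the set of points at distance at least $\epsilon$ from $\{J_n\le a\}$. Since the rate is good, $\inf_AJ_n>a$. Part 2 with $a<b<\inf_AJ_n$ shows that no run lies in $A$, with probability tending to one.

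If $a=0$, the sublevel set is a single point and we are done. If $a>0$, Lemma 18 shows that $\{J_n<a\}$ is dense in the compact set $\{J_n\le a\}$. Choose a finite $\epsilon$-net of the latter from the former, and apply Proposition 17 to each of its points. ∎

*Proof of Corollary 5.* For $c\in(0,1)$, the Chernoff bound shows that two of the starting points satisfy

$$\mathbb P(\|z_i-z_j\|^2\le2cs_N^2)=\mathbb P(\chi_N^2\le cN)\le(ec)^{N/2}.$$

Choose $c$ so small that $M_N^2(ec)^{N/2}\to0$. Then all distances exceed $s_N\sqrt{2c}\to\infty$, with probability tending to one. The estimates proving Theorem 7 are uniform over such configurations, so we may condition on the starting points. Hausdorff convergence implies convergence of the minimum of the coordinate $\varphi_n$. ∎

## 6 Outlook

Our results concern a fixed number of steps and do not cover preconditioning. For non-stationary functions, Theorem 6 and a union bound still confine $e^{aN}$ restarts to a neighbourhood of $\{J_n\le a\}$, but we do not determine which part of that set they reach. Already for $n=0$ and starting points on a sphere, this question involves the volumes of level sets of a spherical spin glass.

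## Appendix A. Conditional Gaussian distributions

Let $(G,G')$ be a centered Gaussian vector with covariance $\bar\Sigma$, and let $\Sigma=\operatorname{Cov}(G)$. The regression matrix is $A=\operatorname{Cov}(G',G)\Sigma^+$. The residual $G'-AG$ is independent of $G$; call its covariance $S$.

The formula $\mathcal E_\Sigma(b)=\sup_v\{2\langle v,b\rangle-\langle v,\Sigma v\rangle\}$ shows that $\mathcal E$ is invariant under invertible linear changes of variables and additive over independent blocks. Hence

$$\mathcal E_{\bar\Sigma}(b,b')=\mathcal E_\Sigma(b)+\mathcal E_S(b'-Ab). \tag{10}$$

The first part of the next lemma is known; see Benning and Szymanski (2026) for a general treatment.

**Lemma 19 (Adaptive evaluation).** Let $Y$ be a centered $C^1$ GRF on $\mathbb R^N$ with covariance $Q'/N$, independent of a $\sigma$-field $\mathcal F_0$. For $j=1,\dots,p$, let $\tau_j$ be an $\mathcal F_{j-1}$-measurable point, and put $\mathcal F_j=\mathcal F_{j-1}\vee\sigma(DY(\tau_j))$.

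1. Given $\mathcal F_j$, the function $Y$ is Gaussian. Its mean and covariance are given by regression on the jets at $\tau_1,\dots,\tau_j$, with these points treated as deterministic.
2. The conditional mean $\psi$ given $\mathcal F_p$ lies in $H(Q')$ and almost surely has the same jets as $Y$ at all $\tau_j$. Moreover,
$$\mathbb P(\|\psi\|_{H(Q')}>L)\le2^{pN}e^{-NL^2/4}.$$

*Proof.* For part 1, use induction on $j$. Under the conditional law given $\mathcal F_{j-1}$, the function is Gaussian and $\tau_j$ is fixed. Its conditional law given $DY(\tau_j)$ is therefore given by regression. This formula is jointly measurable in the points and observations, because evaluation of jets is continuous and the pseudoinverse is Borel. Integrating over the past shows that it is a conditional law given $\mathcal F_j$. Successive regressions agree with the joint regression.

For part 2, let $b$ be the vector of observed jets. Let $\Sigma/N$ be the covariance of jets at deterministic points, evaluated at $\tau_1,\dots,\tau_p$. By (10) and part 1, $N\mathcal E_\Sigma(b)$ is a sum of $p$ adapted terms. Given $\mathcal F_{j-1}$, the $j$-th term is $\chi^2$ with at most $N+1$ degrees of freedom. Thus

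$$\mathbb E\exp\big(N\mathcal E_\Sigma(b)/4\big)\le2^{p(N+1)/2}\le2^{pN}.$$

In particular, $b$ is almost surely in the range of $\Sigma$.

The representers of the jet functionals in $H(Q')$ have Gram matrix $\Sigma$, and $\psi$ is their linear combination with coefficients $\Sigma^+b$. So its jets are $\Sigma\Sigma^+b=b$, and its squared norm is $\mathcal E_\Sigma(b)$. Markov's inequality finishes the proof. ∎

## References

- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.
- G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. *Probab. Theory Relat. Fields* 120, 2001.
- G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102, 1995.
- F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *J. Mach. Learn. Res.* 27(121), 2026.
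- F. Benning and G. Szymanski. Measure theory of conditionally independent random function evaluation. Preprint, 2026.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325, 2014.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.
- M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand. State evolution beyond first-order methods I. arXiv:2507.19611, 2025.
- M. Chouza, S. Roberts and S. Zohren. Gradient descent in Gaussian random fields as a toy model for high-dimensional optimisation in deep learning. arXiv:1803.09119, 2018.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.* 43, 2002.
- A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2021.
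- A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
- F. Gamboa, J. Nagel and A. Rouault. Sum rules via large deviations. *J. Funct. Anal.* 270, 2016.
- T. Louis-Sarrola, V. Ros and P. Urbani. Dynamical paths in high-dimensional landscapes via optimal control theory. arXiv:2611.36284, 2026.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154, 2006.
- C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models. arXiv:2006.04299, 2020.
- G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.* 39, 1938.
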